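# Distributed Consensus Estimation under Key-Free Scaling Attacks: An Exact Security Condition for Partial Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secret time-varying coding matrices have been proposed to protect selected channels of a consensus filter against false data injection. This article asks whether an attacker needs to learn these matrices at all. We consider a stable consensus filter for a linear Gaussian process with spectral radius greater than one and noise that excites every non-stable mode. Each sensor monitors both its measurement residues and its disagreement with its neighbors. For independent, rotation-invariant coding matrices, we derive a necessary and sufficient condition for security against all causal attackers. It is a partition inequality on the observable subspaces within each component of the encoded graph, and it treats the fastest modes differently from the others. When it holds, mean-square bounded residues force the estimation error to be bounded in probability. When it fails, an attacker who knows no coding matrix can make the error diverge almost surely while changing the residues arbitrarily little in mean square. In a two-sensor example with both channels encoded, the attack leaves every χ² statistic exactly unchanged. We also characterize the least number of channels to encode and give a one-coordinate repair for noiseless channels.

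## 1 Introduction

False data injection can drive the error of a state estimator to infinity while its residues stay small [2]. An inexpensive countermeasure, due to Miao et al. [3], multiplies the transmitted data by a secret matrix, which is replaced before the attacker can identify it. Zhou et al. [4] developed a related watermarking defense for distributed estimation.

Huang, Polycarpou, Yang, Li and Tang [1] combined such coding with a detector that compares neighboring estimates, and proposed to encode only some channels. They analyze attack sequences designed for the uncoded network, injected either directly or through an estimated coding matrix. They conclude that stealthiness cannot be guaranteed unless the matrix is cracked [1, Theorem 5]. They also recommend encoding channels between sensors with complementary measurements [1, Section 4.3].

However, every matrix commutes with scalars. An attacker who multiplies an encoded message by a number multiplies the decoded message by the same number. This malleability is known in encrypted control. Ueda and Blevins [5] constructed undetectable scaling and reflection attacks on a manipulator. Kwon et al. [6] applied sign changes and reciprocal gains to an encrypted teleoperation link. Our attacks use their idea.

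Those works exhibit attacks on particular systems, while [1] analyzes particular families of injections. To the best of our knowledge, it has not been determined which networks linear coding protects against *all* attackers who lack the key. For a stable filter and an exponentially unstable, noise-excited process, our contributions are the following.

1. We show that against fresh rotation-invariant keys, any forged message can be replaced by a scalar multiple of the true one without increasing the mean-square disagreement residue (**Lemma 1**).
2. We give the exact security condition for such keys and any set of encoded channels (**Theorem 1**). Repeated eigenvalues, Jordan blocks and additional modes on the unit circle are allowed. Because the attacker is causal, the condition depends on the order of the growth rates as well as on the observable subspaces.
3. We characterize optimal allocations (**Corollary 2**) and give a repair for noiseless channels (**Theorem 2**). **Example 1** is a strictly stealthy counterexample to [1, Theorem 5] and to the rank rule of [1, Section 4.3].

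Section 2 sets up the model, and Section 3 proves the security condition. Sections 4–6 contain the protection strategies, examples and conclusions.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. We write $X_k=O_P(b_k)$ if $X_k/b_k$ is bounded in probability, and $X_k=o_P(1)$ if $X_k\to0$ in probability. Such a statement holds *on an event* if it holds after multiplication by the indicator of that event. The all-ones vector is $\mathbf 1$. The letter $c$ denotes positive constants independent of the time $k$ and the attack amplitude $\eta$.

## 2 System Description

### 2.1 Process Model

As in [1], the process and its $N$ sensors satisfy
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\tag{1}$$
where $x(k)\in\mathbb R^n$. The noises are independent, white, zero-mean Gaussian, with covariances $Q$ and $R_i$. In the directed graph $(\mathcal V,\mathcal E)$, the channel $(i,j)$ carries data from $j$ to $i$. The Laplacian is $L$, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$.

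**Assumption 1.** The spectral radius $\rho$ of $A$ exceeds one, and $(A,Q^{1/2})$ is stabilizable.

Let $\Pi_<,\Pi_=,\Pi_>$ be the spectral projections of $A$ for $|\lambda|<1$, $|\lambda|=1$ and $|\lambda|>1$. Negative powers of $A$ are taken on $\operatorname{im}\Pi_>$. These projections and the matrices $A^{-k}\Pi_>$ are polynomials in $A$. The limit
$$\xi=\lim_{k\to\infty}A^{-k}\Pi_>x(k)=\Pi_>x(0)+\sum_{t\ge0}A^{-t-1}\Pi_>w(t)$$
exists almost surely and in mean square. By stabilizability, $\xi$ is a nondegenerate Gaussian vector in $\operatorname{im}\Pi_>$.

### 2.2 Distributed Estimator

Let $\tilde x_{ij}$ be the message that sensor $i$ obtains from $j$. Without attack, it equals $\hat x_j$. The estimator is
$$\hat x_i(k+1)=A\hat x_i(k)+K_iz_i(k)-\varepsilon A\sum_{j\in\mathcal N_i}\mu_{ij}(k),\tag{2}$$
where $z_i=y_i-C_i\hat x_i$ and $\mu_{ij}=\hat x_i-\tilde x_{ij}$. The initial state and estimates are jointly zero-mean Gaussian and independent of the noises. The vector $e$ stacks the errors $e_i=x-\hat x_i$.

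**Assumption 2.** The matrix $F=(I_N-\varepsilon L)\otimes A-\operatorname{diag}(K_iC_i)$ is Schur stable.

### 2.3 False Data Detector

Each sensor monitors all the residues used in [1], namely $z_i$, $\mu_{ij}$ and
$$z_{ij}=y_i-C_i\tilde x_{ij}=z_i+C_i\mu_{ij}.$$
The vector $r(k)$ stacks them over the network. A superscript $a$ marks quantities under attack, with the same noises and initial values.

### 2.4 Coding Scheme and Attack Model

A fixed set $\mathcal E_c\subseteq\mathcal E$ of channels is encoded. On such a channel,
$$\vartheta_{ij}(k)=M_{ij}(k)^{-1}\hat x_j^a(k),\qquad \tilde x_{ij}(k)=M_{ij}(k)\tilde\vartheta_{ij}(k),\tag{3}$$
where $\vartheta_{ij}$ is sent and the attacker delivers $\tilde\vartheta_{ij}$. On any other channel, the attacker chooses $\tilde x_{ij}$ directly. A *coded component* is a connected component of $(\mathcal V,\mathcal E_c)$ with directions ignored. It may be a single sensor.

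**Assumption 3.** The keys $M_{ij}(k)$ are invertible, mutually independent, and independent of the noises and initial values. For every orthogonal $U$, the matrix $M_{ij}(k)U$ has the same law as $M_{ij}(k)$.

Standard Gaussian matrices and uniformly distributed orthogonal matrices both qualify.

An *attack* chooses the delivered messages as measurable functions of the information $\mathcal I_k$. This consists of all states, measurements, estimates and sent messages up to time $k$, all keys used before time $k$, and independent private randomness. The model is known to the attacker. The current keys and the future noise are not given.

**Definition 1.** The network is

1. *secure* if every attack with $\sup_k|r^a(k)|_2<\infty$ has $e^a(k)=O_P(1)$;
2. *insecure* if, for every $\delta>0$, some attack achieves $\sup_k|r^a(k)-r(k)|_2\le\delta$ and $\|e^a(k)\|\to\infty$ almost surely.

**Remark 1.** These properties exclude each other, but it is not evident that one of them must hold. Security covers the strictly stealthy attacks of [1], which preserve the distribution of each residue. Insecurity is a mean-square version of the small-deviation notion in [2,3]. It does not require exact preservation of distributions.

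### 2.5 Problems of Interest

1. What can an attacker do to an encoded channel without the key?
2. Which sets $\mathcal E_c$ make the network secure?
3. How many channels must be encoded, and what can be done if no choice works?

## 3 Security Analysis

### 3.1 Reduction to scalar gains

**Lemma 1.** Under Assumption 3, for every attack and every $(i,j)\in\mathcal E_c$, there is an $\mathcal I_k$-measurable scalar $\gamma_{ij}(k)$ such that
$$|\hat x_i^a(k)-\gamma_{ij}(k)\hat x_j^a(k)|_2\le|\mu_{ij}^a(k)|_2.\tag{4}$$

**Proof.** Condition on everything generated up to time $k$ before the current keys are used, and on the current keys of the other channels. Omit the indices of $M$ and $\vartheta$. For $b\ne0$, let $J_b=2bb^T/\|b\|^2-I$, and let $J_0=-I$. Each $J_b$ is orthogonal and fixes $b$.

Set $M'=MJ_\vartheta$. This key gives the same sent message $\vartheta$, and hence the same delivered message $\tilde\vartheta$.

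It also has the same law as $M$. To see this, represent $M$ in law as $M_0U$, where $U$ is an independent uniform orthogonal matrix. With $b=M_0^{-1}\hat x_j^a$, we have $\vartheta=U^Tb$ and $M'=M_0J_bU$. Given $M_0$, the matrix $J_bU$ is again uniform.

Put $\gamma_{ij}=\vartheta^T\tilde\vartheta/\|\vartheta\|^2$, or $\gamma_{ij}=1$ if $\vartheta=0$. Then
$$\tfrac12(M\tilde\vartheta+M'\tilde\vartheta)=\gamma_{ij}\hat x_j^a.\tag{5}$$
The two decoded vectors on the left have the same conditional law. Convexity of $u\mapsto\|\hat x_i^a-u\|^2$ gives (4). ∎

The attacker can apply any scalar gain it likes. In effect, coding authenticates the line spanned by an estimate but leaves its position on that line open.

### 3.2 Gains compatible with the measurements

If all eigenvalues of modulus $\rho$ are semisimple, call them *dominant*. Otherwise, no eigenvalue is dominant. Call every remaining eigenvalue with $|\lambda|\ge1$ *subdominant*. With $\Lambda_k=\|A^k\|$, the Jordan form shows that
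$$|\lambda|^k/\Lambda_k\to0\quad\text{for every subdominant }\lambda.\tag{6}$$

Let $\Pi_1,\Pi_2$ be the dominant and subdominant spectral projections, with ranks $n_1,n_2$, and let $\Pi=\Pi_1+\Pi_2$. Let $\Omega_i$ be the observability matrix of $(A,C_i)$. For $h=1,2$ and $P\subseteq\mathcal V$, define
$$W_i^h=\text{row space of }\Omega_i\Pi_h,\qquad d_h(P)=\dim\sum_{i\in P}W_i^h.$$
The row space of $\Omega_i$ contains both $W_i^h$. All these spaces are invariant under right multiplication by polynomials in $A$. A set $S$ is jointly detectable exactly when $d_h(S)=n_h$ for $h=1,2$.

**Definition 2.** A set $S\subseteq\mathcal V$ is *rigid* if it is jointly detectable and every partition of $S$ into $m\ge2$ nonempty groups $P_1,\dots,P_m$ satisfies
$$\sum_{t=1}^m d_1(P_t)\ge n_1+m-1\qquad\text{or}\qquad\sum_{t=1}^m d_2(P_t)\ge n_2+1.\tag{7}$$

To connect (7) with gains, call $(\omega_i)_{i\in S}$ a *relation of type $h$* if $\omega_i\in W_i^h$ and $\sum_i\omega_i=0$. Let $Z(x)$ be the space of all $s\in\mathbb R^S$ such that
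$$\begin{aligned}\textstyle\sum_i s_i\omega_ix&=0&&\text{for every relation of type 1},\\ \textstyle\sum_i s_i\omega_i&=0&&\text{for every relation of type 2}.\end{aligned}\tag{8}$$
This space contains $\mathbf 1$ and depends only on $\Pi_1x$. Moreover, $Z(x)\subseteq Z(p(A)x)$ for every polynomial $p$.

**Lemma 2.** Let $S$ be jointly detectable. If $S$ is rigid, then $Z(x)=\operatorname{span}\{\mathbf 1\}$ for almost every $x$. Otherwise, $\dim Z(x)\ge2$ for every $x$.

**Proof.** See Appendix A. ∎

For $n_2=0$, Lemma 2 follows from Lovász's theorem on Dilworth truncation [7], for which [8] gives a full proof. The same partition formula decides whether projective cameras can triangulate a generic point [9]. We claim no novelty for that case.

Lemma 2 also avoids enumerating partitions. For a jointly detectable set, solving (8) at one Gaussian random $x$ decides rigidity with probability one in exact arithmetic.

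### 3.3 Necessary and sufficient condition

Our attacks make sensor $i$ track a decoy trajectory $\phi_i(k)$ in place of $x(k)$. Put $\tilde e_i=\phi_i-\hat x_i^a$, and define the mismatches
$$\begin{aligned}\alpha_i(k)&=\phi_i(k+1)-A\phi_i(k)-w(k),\\ \beta_i&=C_i(x-\phi_i),\\ \kappa_{ij}&=\tilde x_{ij}-\hat x_j^a-\phi_i+\phi_j.\end{aligned}$$

**Lemma 3.** Under Assumption 2, consider attacks and decoys indexed by $\eta>0$. Suppose that $|\phi_i(0)-x(0)|_2$, $|\alpha_i(k)|_2$ and $|\beta_i(k)|_2$ are at most $c\eta$, and that $|\kappa_{ij}(k)|_2\le c\eta(1+|\tilde e(k)|_2)$. Then, for small $\eta$,
$$\sup_k|r^a(k)-r(k)|_2\le c\eta,\qquad \tilde e(k)/k\to0\ \text{ almost surely}.$$

**Proof.** See Appendix B. ∎

**Theorem 1.** Under Assumptions 1–3, the network is secure if and only if every coded component is rigid. In addition:

1. If some coded component is not rigid, the network is insecure. This holds for arbitrary invertible keys, without Assumption 3.
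2. If all coded components are rigid and $A$ has no eigenvalue on the unit circle, mean-square bounded residues imply a mean-square bounded error.

**Proof.** *Necessity.* Let $S$ be a coded component that is not rigid. No channel between $S$ and its complement is encoded.

**Case I: $S$ is not jointly detectable.** We use an eigenvector attack of the kind in [2] and [1, Theorem 3]. Choose $v\neq0$ with $Av=\lambda v$, $|\lambda|\ge1$ and $C_iv=0$ for all $i\in S$. Take $v$ real if $\lambda$ is real, and put
$$u(k)=\eta\operatorname{Re}(\lambda^kv)\sum_{t=1}^k|\lambda|^{-t}.$$
Let $\phi_i=x+u$ in $S$ and $\phi_i=x$ elsewhere. The attacker adds $\phi_i-\phi_j$ to channel $(i,j)$, which alters only unencoded channels.

Then $\beta_i=0$, $\kappa_{ij}=0$ and $\|\alpha_i\|\le\eta\|v\|$. Since $\|\operatorname{Re}(\lambda^kv)\|\ge c|\lambda|^k$, we have $\|u(k)\|\ge c\eta k$. For $i\in S$ the error is $e_i^a=\tilde e_i-u$, so Lemma 3 proves insecurity.

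**Case II: $S$ is jointly detectable, but a partition violates (7).**

*Decoy maps.* For $s\in\mathbb R^S$, define
$$G(s)x=\Pi_<x+\mathop{\arg\min}_{u\in\operatorname{im}\Pi}\sum_{i\in S}\|\Omega_iu-s_i\Omega_i\Pi x\|^2.$$
Joint detectability makes the minimizer unique. Thus $G(s)$ is a matrix that is affine in $s$, with $G(\mathbf 1)=I$.

If $s\in Z(x)$, the minimum is zero. Indeed, each linear dependence among the rows of the matrices $\Omega_i\Pi$ splits into relations of the two types, and (8) gives the corresponding consistency condition. For $s\in Z(x)$, $i\in S$ and every polynomial $p$, we obtain
$$\Omega_i\Pi G(s)x=s_i\Omega_i\Pi x,\qquad G(s)p(A)x=p(A)G(s)x.\tag{9}$$
The second identity follows from the first by uniqueness, since the rows of $\Omega_ip(A)$ are combinations of those of $\Omega_i$.

Set $T_i(s)=G(s)/s_i$ for $i\in S$, and $T_i(s)=I$ otherwise. Set $D_{ij}=T_iT_j^{-1}$. These matrices are smooth near $s=\mathbf 1$, where they equal $I$. On every encoded channel, $D_{ij}(s)$ is scalar: it is $(s_j/s_i)I$ inside $S$ and $I$ outside.

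*Choice of gains.* We choose $o\in S$ and a map $\sigma:\operatorname{im}\Pi_1\to\mathbb R^S$ with $\sigma(\zeta)\in Z(\zeta)$ and $\sigma_o\equiv0$, such that $\sigma(\Pi_1\xi)\ne0$ almost surely.

- (a) Suppose the violating partition has $\sum_td_1(P_t)=n_1$. Then, for both types, the subspaces of the groups form a direct sum. Let $\sigma$ be the constant indicator vector of $P_1$, and take $o\in P_2$.
- (b) Otherwise $n_1>0$. Fix any $o\in S$. By Lemma 2, system (8) together with $s_o=0$ has a nonzero solution at every $\zeta$. It therefore has one over the field of rational functions of $\zeta$. Clear denominators to get a nonzero polynomial solution $q$, and put $\sigma(\zeta)=q(\zeta)e^{-\|\zeta\|^2}$.

Define
$$\zeta(k)=A^{-k}\Pi_1x(k),\qquad s(k)=\mathbf 1+\eta\sigma(\zeta(k)),\qquad\phi_i(k)=T_i(s(k))x(k).$$
Then $s(k)\in Z(x(k))$.

*The attack.* In case (a), let $\hat s(k)$ be the constant $s(k)$. In case (b), the attacker estimates $s(k)$ from the local estimate of any one sensor $\ell$, as follows.

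By (9), the map $\psi(\zeta)=T_\ell(\mathbf 1+\eta\sigma(\zeta))\zeta$ takes $\operatorname{im}\Pi_1$ into itself, and $\psi(\zeta(k))=A^{-k}\Pi_1\phi_\ell(k)$. Since $\sigma$ and its derivative decay rapidly, $\psi-\mathrm{id}$ has Lipschitz constant at most $c\eta$. For small $\eta$, the map $\psi$ is therefore a bijection with a 2-Lipschitz inverse. Put
$$\hat\zeta(k)=\psi^{-1}\big(A^{-k}\Pi_1\hat x_\ell^a(k)\big),\qquad \hat s(k)=\mathbf 1+\eta\sigma(\hat\zeta(k)).$$

In both cases, the attacker multiplies the message on channel $(i,j)$ by $D_{ij}(\hat s(k))$. Whatever the keys are, this gives $\tilde x_{ij}=D_{ij}(\hat s)\hat x_j^a$.

*Stealthiness.* Outside $S$, both $\alpha_i$ and $\beta_i$ vanish. By (9), for $i\in S$,
$$\begin{aligned}\alpha_i(k)&=[T_i(s(k))-I]w(k)+[T_i(s(k+1))-T_i(s(k))]x(k+1),\\ \beta_i(k)&=(1-1/s_i(k))\,C_i\Pi_<x(k).\end{aligned}$$
On every channel,
$$\kappa_{ij}=[D_{ij}(\hat s)-D_{ij}(s)]\phi_j-[D_{ij}(\hat s)-I]\tilde e_j.$$
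The bounds of Lemma 3 on $\beta_i$ and on $\phi_i(0)-x(0)$ are immediate. In case (a), so are those on $\alpha_i$ and $\kappa_{ij}$.

In case (b), we have $\|A^{\pm k}\Pi_1\|\le c\rho^{\pm k}$. The Gaussian vector $x'(k)=(I-\Pi_1)x(k)$ satisfies $|x'(k)|_2\le c\rho_0^k$ for some $\rho_0\in(1,\rho)$. Let $b(k)=\|x'(k)\|$ if this norm exceeds $\rho^k$, and let $b(k)=0$ otherwise. For a large fixed $l$,
$$\mathbb E\,b(k)^2\le\rho^{-lk}\,\mathbb E\|x'(k)\|^{l+2}\le c.$$
Also, $\|x(k)\|\le c\rho^k(1+\|\zeta(k)\|)+b(k)$.

Both $\sigma(\zeta)$ and $\sigma(\zeta)\zeta^T$ are bounded and Lipschitz, so $(1+\|\zeta\|)\|\sigma(\zeta')-\sigma(\zeta)\|\le c\|\zeta'-\zeta\|$. Hence, for every $\zeta'$,
$$\|\sigma(\zeta')-\sigma(\zeta(k))\|\,\|x(k)\|\le c\rho^k\|\zeta'-\zeta(k)\|+c\,b(k).\tag{10}$$
Finally,
$$\rho^k\|\hat\zeta(k)-\zeta(k)\|\le c\|\tilde e_\ell(k)\|,\qquad\rho^{k+1}\|\zeta(k)-\zeta(k+1)\|\le c\|w(k)\|.$$
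Using these in (10), at times $k$ and $k+1$ respectively, gives the required bounds on $\kappa_{ij}$ and $\alpha_i$. Thus Lemma 3 applies.

*Divergence.* Almost surely, $s(k)$ converges and some $i\in S$ has $\lim_k s_i(k)\ne1$. For this sensor,
$$e_i^a-e_o^a=(1-1/s_i(k))\,G(s(k))x(k)+\tilde e_i-\tilde e_o.$$
Applying a left eigenvector with $|\lambda|=\rho$ to $x(k)$ shows that $\liminf_k\rho^{-k}\|x(k)\|>0$ almost surely. Since $G(s(k))$ is close to $I$ and $\tilde e(k)/k\to0$, the error diverges. This proves necessity and assertion 1.

*Sufficiency.* Fix an attack with mean-square bounded residues and a rigid coded component $S$. We omit the superscript $a$.

**Step 1: each estimate has an asymptotic coefficient.** By (1) and (2),
$$e_i(k+1)=Ae_i(k)+f_i(k),\qquad C_ie_i=z_i-v_i,\tag{11}$$
where $f_i=w-K_iz_i+\varepsilon A\sum_j\mu_{ij}$ is mean-square bounded. Applying (11) over $n$ consecutive steps shows that $\Omega_ie_i$ is mean-square bounded. So is $\Pi_<e_i$.

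The estimate $\hat x_i$ also evolves by $A$ with a mean-square bounded input. Hence $\Pi_<\hat x_i=O_P(1)$ and $\Pi_=\hat x_i=O_P(k^n)$, and the mean-square limit $p_i=\lim_kA^{-k}\Pi_>\hat x_i(k)$ exists. Summing the tails of the defining series gives
$$\sup_k|\Pi_>\hat x_i(k)-A^kp_i|_2<\infty,\qquad\sup_k|\Pi_>x(k)-A^k\xi|_2<\infty.\tag{12}$$
The rows of $\Omega_iA^{-k}\Pi_>$ lie in the row space of $\Omega_i$ and tend to zero. Applying them to $e_i(k)$ yields
$$\Omega_ip_i=\Omega_i\xi.\tag{13}$$
By Lemma 1, every encoded channel satisfies
$$\hat x_i(k)=\gamma_{ij}(k)\hat x_j(k)+O_P(1).\tag{14}$$

**Step 2: $p_i\ne0$ almost surely for all $i\in S$.** If $\Omega_i\Pi_>\ne0$, this follows from (13). At least one sensor of $S$ is of this kind. By connectivity, it suffices to pass the property from a sensor $j$ to a sensor $i$ with $\Omega_i\Pi_>=0$ that is joined to $j$ by an encoded channel.

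Rigidity gives $\Omega_i\Pi\ne0$, since otherwise the partition into $\{i\}$ and $S\setminus\{i\}$ would violate (7). Thus the complex row space of $\Omega_i$ contains a left eigenvector $\omega$ with $|\lambda|=1$. The Gaussian variable $\omega x(k)$ has variance at least $k\,\omega Q\omega^*$, and $\omega Q\omega^*>0$. Since $\omega e_i=O_P(1)$, it follows that $|\omega\hat x_i(k)|\to\infty$ in probability.

Suppose that the event $\{p_i=0\}$ has positive probability. On this event, $\hat x_i=O_P(k^n)$ and $\omega\hat x_j=O_P(k^n)$, whereas $\|\hat x_j\|$ grows exponentially in probability.

- If the channel is $(i,j)$, then (14) makes $\gamma_{ij}(k)$ exponentially small. Applying $\omega$ to (14) gives $\omega\hat x_i=O_P(1)$, a contradiction.
- If the channel is $(j,i)$, applying $\omega$ to (14) gives $\gamma_{ji}(k)=O_P(k^n)$. Then $\hat x_j=O_P(k^{2n})$, again a contradiction.

**Step 3: the gains settle at the fastest rate of the process.** For an encoded channel in $S$, (12) and (14) give
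$$A^k(p_i-\gamma_{ij}(k)p_j)=(1+|\gamma_{ij}(k)|)\,O_P(1).\tag{15}$$
Multiplying by $A^{-k}$ turns the last factor into $o_P(1)$. Since $p_j\ne0$, it follows that $\gamma_{ij}(k)=O_P(1)$. Hence $p_i=\bar\gamma_{ij}p_j$ for a nonzero random scalar $\bar\gamma_{ij}$.

Fix $o\in S$. By connectivity, there are nonzero random scalars $s_i$ with $s_ip_i=p_o$. They satisfy $s_o=1$ and $\bar\gamma_{ij}=s_j/s_i$. Joint detectability and (13) give, for every $j\in S$,
$$\|A^k\xi\|\le c\sum_{i\in S}\|\Omega_iA^kp_i\|\le c\sum_{i\in S}|s_j/s_i|\,\|A^kp_j\|.$$
Projecting $\xi$ on a top right singular vector of $A^k$ restricted to $\operatorname{im}\Pi_>$ shows that $\Lambda_k/\|A^k\xi\|=O_P(1)$. Thus (15) improves to
$$\gamma_{ij}(k)-\bar\gamma_{ij}=O_P(1/\Lambda_k).$$

Since $\hat x_j=O_P(\Lambda_k)$, we may replace $\gamma_{ij}(k)$ by $\bar\gamma_{ij}$ in (14). Now multiply the gains $\gamma_{ij}(k)$ or their reciprocals along a spanning tree, taking the reciprocal of zero to be one. This gives $\mathcal I_k$-measurable scalars $s_i(k)$, and
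$$s_i(k)-s_i=O_P(1/\Lambda_k),\qquad s_i\hat x_i(k)=\hat x_o(k)+O_P(1).\tag{16}$$

**Step 4: causality forces $s\in Z(\xi)$.** For any relation $(\omega_i)$, put $g=\sum_is_i\omega_i$. By (13), (16) and the bound on $\Omega_ie_i$,
$$g\xi=\sum_i\omega_ip_o=0,\qquad gx(k)=O_P(1).\tag{17}$$
The first identity gives the type 1 conditions in (8).

Suppose that a type 2 condition fails with positive probability. Complexify the relation, and multiply it by a suitable spectral projection and a suitable power of $A-\lambda I$. We obtain a deterministic relation, a subdominant $\lambda$, and an event $B$ of positive probability on which $g\ne0$ and $gA=\lambda g$. Equation (17) holds for this relation too.

Let $g_k$ be the orthogonal projection of $\sum_is_i(k)\omega_i$ onto the left eigenspace of $\lambda$. It is $\mathcal I_k$-measurable, and $g_k-g=O_P(1/\Lambda_k)$ on $B$. Define
$$Y_k=\begin{cases}g_kx(k)+\sum_{t\ge k}\lambda^{k-1-t}g_kw(t),&|\lambda|>1,\\[2pt] k^{-1/2}\sum_{t=k}^{2k-1}\lambda^{2k-1-t}g_kw(t),&|\lambda|=1.\end{cases}$$

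In both cases, $Y_k=o_P(1)$ on $B$:

- If $|\lambda|>1$, then $Y_k=\lambda^kg_k\xi=\lambda^k(g_k-g)\xi$, and (6) applies.
- If $|\lambda|=1$, replacing $g_k$ by $g$ changes $Y_k$ by $O_P(1/\Lambda_k)$. The result is $k^{-1/2}[gx(2k)-\lambda^kgx(k)]$, and (17) applies.

On the other hand, the noises $w(t)$ with $t\ge k$ are independent of $\mathcal I_k$. Given $\mathcal I_k$, the variable $Y_k$ is therefore real or complex Gaussian. By stabilizability, its variance is at least $c\|g_k\|^2$. Its real or imaginary part carries at least half of this variance, so for every $\delta>0$,
$$\mathbb P\big(g_k\ne0,\ |Y_k|\le\delta\|g_k\|\big)\le c\delta.$$
Letting $k\to\infty$ and then $\delta\to0$ gives $\mathbb P(B)=0$, a contradiction.

**Step 5: the error is bounded.** By Lemma 2 and the nondegeneracy of $\xi$, we have $Z(\xi)=\operatorname{span}\{\mathbf 1\}$ almost surely. Hence $s=\mathbf 1$, and (16) gives $e_i-e_o=O_P(1)$. Consequently $\Omega_ie_o=O_P(1)$ for all $i\in S$. Joint detectability and the bound on $\Pi_<e_o$ imply $e_o=O_P(1)$, so all errors in $S$ are bounded in probability.

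Finally, $p_i=p_o$ and (13) imply $p_i=\xi$ for all $i\in S$. By (12), $\Pi_>e_i$ is mean-square bounded. This proves assertion 2. ∎

The proof explains the two inequalities in (7). At time $k$, the attacker can revise its gains only by about $1/\Lambda_k$. That is enough to absorb fresh noise in a dominant mode, so each dominant redundancy removes at most one of the $m-1$ relative gains between groups. It is too little for a subdominant mode, where a redundancy must be respected identically.

**Remark 2.** The attacks use far less than $\mathcal I_k$. Cases I and II(a) need no knowledge of any transmitted value. Case II(b) needs the estimate of one sensor, which any unencoded channel reveals.

**Remark 3.** Theorem 1 is unchanged if all keys are redrawn only at the multiples of a fixed integer $\tau$. Lemma 1 holds at those instants, Steps 2–5 apply along them, and (11) propagates the bound between them. Thus a fixed common dwell time does not affect security in the sense of Definition 1.

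## 4 Protection Strategy

### 4.1 Allocation of encoded channels

Say that sensor $i$ *sees* $\lambda$ if the complex row space of $\Omega_i$ contains a left eigenvector for $\lambda$.

**Corollary 1.** Under Assumption 1, suppose that every eigenvalue with $|\lambda|\ge1$ has geometric multiplicity one. Join two sensors when they see a common such eigenvalue. Then $S$ is rigid if and only if it is jointly detectable and connected in this graph.

**Proof.** Suppose that $S$ splits into two groups that see disjoint sets of these eigenvalues. Every nonzero invariant subspace of a generalized eigenspace contains an eigenvector. The subspaces of the two groups therefore form a direct sum for both types, and (7) fails.

Conversely, two sensors $i,j$ that see a common eigenvalue share a nonzero real row $\omega\in W_i^h\cap W_j^h$. The relation $(\omega,-\omega)$ forces $s_i=s_j$ in $Z(x)$ for almost every $x$. Connectivity and Lemma 2 give rigidity. ∎

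For such processes, complementary measurements are insufficient. The sensors of a coded component must also overlap in what they see.

**Corollary 2.** Under Assumptions 1–3, let the communication graph be connected with directions ignored. A secure allocation exists if and only if $\mathcal V$ is rigid. The least number of encoded channels is then $N-p^*$, where $p^*$ is the largest number of parts in a partition of $\mathcal V$ into rigid sets that induce connected subgraphs.

**Proof.** Encoding more channels preserves security, since on an unencoded channel the attacker can simulate coding with private keys. A secure allocation therefore exists exactly when full coding is secure. By Theorem 1, this means that $\mathcal V$ is rigid.

An allocation with $p$ coded components uses at least $N-p$ channels. Spanning trees of the parts of an optimal partition attain $N-p^*$. ∎

### 4.2 Coding with a reference coordinate

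A secret additive mask with bounded second moment does not remove the attack. If $\hat x_j^a+\nu_{ij}$ is encoded and $\nu_{ij}$ is subtracted after decoding, a gain $\gamma$ adds only $(\gamma-1)\nu_{ij}$ to $\kappa_{ij}$. Lemma 3 still applies.

Checkable redundancy does remove it. This is the classical principle of authentication codes [10].

**Theorem 2.** Let each encoded channel carry $M_{ij}(k)^{-1}[\hat x_j^a(k)^T,1]^T$, with keys of size $n+1$. Admit only attacks for which the last decoded coordinate equals one almost surely. Under Assumptions 2 and 3, the network is secure if and only if every coded component is jointly detectable. In that case, mean-square bounded residues imply a mean-square bounded error.

**Proof.** Necessity follows from Case I of Theorem 1, which alters no encoded channel and does not use Assumption 1.

For sufficiency, apply (5) to the extended message. Both decoded vectors have last coordinate one, so $\gamma_{ij}=1$. By (4), $e_i^a-e_j^a$ is mean-square bounded whenever $i,j$ lie in one coded component. By (11), so are $\Omega_ie_i^a$ and $\Pi_<e_i^a$. Joint detectability now bounds every $e_i^a$. ∎

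The exact check relies on the noiseless channel model (3).

## 5 Examples

**Example 1 (strict stealthiness under full coding).** Two sensors exchange estimates over two encoded channels, with
$$A=\operatorname{diag}(1.2,\,1.1),\quad C_1=[1\ \ 0],\quad C_2=[0\ \ 1],\quad Q=I,\quad R_i=1.$$
Take $\varepsilon=1/2$ and $K_i=AC_i^T$. The eigenvalues of $F$ are $\pm1.2/\sqrt2$ and $\pm1.1/\sqrt2$.

Give $e(0)$ its stationary law. Let $x(0)$ consist of the first coordinate of $e_2(0)$ and the second coordinate of $e_1(0)$. Each sensor then initially estimates its unmeasured coordinate as zero.

The attacker negates both encoded messages at every step, which is the reflection idea of [6]. Put $E_1=\operatorname{diag}(1,-1)$ and $E_2=-E_1$. We have $E_iA=AE_i$, $C_iE_i=C_i$ and $E_iK_i=K_i$. Induction in (2) gives
$$\hat x_i^a=E_i\hat x_i,\qquad z_i^a=z_i,\qquad z_{ij}^a=z_{ij},\qquad\mu_{ij}^a=E_i\mu_{ij}.$$
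The two coordinates of $\mu_{ij}$ are independent. Every residue therefore keeps its distribution, and every χ² statistic keeps its value on every sample path. Yet the second coordinate of $e_1^a$ equals that of $2x-e_1$, which diverges almost surely.

The injection $-2\vartheta_{ij}$ equals $\tilde M^{-1}(-2\hat x_j^a)$ for *every* estimate $\tilde M$ of the key that is consistent with the intercepted pair. It thus has the form considered in [1, Theorem 5], whose conclusion fails here. Moreover, $C_1$ and $C_2$ together have rank $n$, as the allocation rule of [1] requires. The induction only needs $K_i$ to be parallel to $C_i^T$, so it also covers the optimal gains.

**Example 2 (scalar sensors).** Let $A=\lambda I_n$ with $\lambda>1$ and $n\ge2$, and let each $C_i$ be a single row. Then $n_2=0$, and the partition into single sensors has $\sum_id_1(\{i\})\le N<n+N-1$. Under Assumptions 1 and 2, the same count applies to each coded component. Every allocation is therefore insecure, however many sensors are used.

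**Example 3 (the order of the eigenvalues matters).** Let $A=\operatorname{diag}(\lambda,\lambda,\lambda')$ with distinct $\lambda,\lambda'>1$, let $Q=I$, and take
$$C_1=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\qquad C_2=[0\ \ 1\ \ 0],\qquad C_3=[1\ \ 1\ \ 0].$$
Use the complete graph with every channel encoded as in Assumption 3, and take $\varepsilon=1/3$ and $K_i=C_i^T/4$. At $\lambda=\lambda'=1$, the matrix $F$ is symmetric with spectrum in $[-1/2,1)$. Assumption 2 therefore holds for $\lambda,\lambda'$ close to one.

- If $\lambda>\lambda'$, the partition into single sensors has $\sum d_1=3<4$ and $\sum d_2=1<2$. The network is insecure.
- If $\lambda'>\lambda$, every nontrivial partition has $\sum d_2=3=n_2+1$. The network is secure.

The observable subspaces are identical in the two cases. Making the third mode *more* unstable secures the network, because it forces the attacker to commit to its gains sooner.

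## 6 Conclusion

Under Assumptions 1–3, partial channel coding secures the consensus filter exactly when every coded component is rigid. If some component is not rigid, no secrecy or switching speed of the coding matrices prevents divergence with arbitrarily small changes in the residues. On noiseless channels, one checked coordinate reduces the requirement to joint detectability.

We have not determined the exact condition for $\rho=1$, for detectors that omit $\mu_{ij}$, or for attacks that must preserve the residue distributions exactly.

## Appendix

### A Proof of Lemma 2

For a partition $P_1,\dots,P_m$ of $S$, a *group relation* of type $h$ is a tuple $(\varpi_t)$ with $\varpi_t\in\sum_{i\in P_t}W_i^h$ and $\sum_t\varpi_t=0$. These tuples are exactly the groupwise sums of relations. They form a space of dimension $\sum_td_h(P_t)-n_h$. If $s$ is constant on each group, (8) involves only group relations.

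If the partition violates (7), these spaces have dimension zero for type 2 and at most $m-2$ for type 1. Then (8) imposes at most $m-2$ conditions on the $m$ group values, so $\dim Z(x)\ge2$ for every $x$.

Conversely, the coefficient matrix of (8) is affine in $x$. It has maximal rank on an open set $\mathcal U$ of full measure. Suppose that $\dim Z(x)\ge2$ on $\mathcal U$. Among all $x_0\in\mathcal U$ and $s^0\in Z(x_0)$, choose a pair for which $s^0$ has the largest number $m\ge2$ of distinct entries. Let $P_1,\dots,P_m$ be the level sets of $s^0$.

The orthogonal projection of $s^0$ onto $Z(x)$ is smooth near $x_0$. By continuity and the maximality of $m$, it has the same level sets there. Denote its values by $a_t(x)$, and put $a_t=a_t(x_0)$.

Let $(\varpi_t)$ be a group relation that is either of type 2, or of type 1 with $\varpi_tx_0=0$ for all $t$. Then $\sum_ta_t\varpi_t=0$. For type 2, this is (8). For type 1, it follows by differentiating $\sum_ta_t(x)\varpi_tx=0$ at $x_0$.

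Thus $(a_t\varpi_t)$ is a group relation of the same kind. Iterating gives $\sum_ta_t^l\varpi_t=0$ for all $l\ge0$. Since the $a_t$ are distinct, the Vandermonde matrix is invertible, and every $\varpi_t$ vanishes.

It follows that there is no nonzero group relation of type 2. Also, the map $(\varpi_t)\mapsto(\varpi_tx_0)$ embeds those of type 1 in $\mathbb R^m$. Its image is orthogonal to both $\mathbf 1$ and $(a_t)$, so it has dimension at most $m-2$. The partition violates (7), and $S$ is not rigid. ∎

### B Proof of Lemma 3

Let $\Delta_i=\tilde e_i-e_i$, where $e_i$ is the error without attack. Direct substitution gives
$$z_i^a-z_i=C_i\Delta_i+\beta_i,\qquad\mu_{ij}^a-\mu_{ij}=\Delta_j-\Delta_i-\kappa_{ij}.\tag{18}$$
By (2), $\Delta(k+1)=F\Delta(k)+\chi(k)$, where $\chi_i=\alpha_i-K_i\beta_i-\varepsilon A\sum_j\kappa_{ij}$.

The nominal error is mean-square bounded. Hence $|\Delta(0)|_2\le c\eta$ and $|\chi(k)|_2\le c\eta(1+|\Delta(k)|_2)$, and by induction each $|\Delta(k)|_2$ is finite. Since $\sum_k\|F^k\|<\infty$,
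$$\max_{t\le k}|\Delta(t)|_2\le c\eta\Big(1+\max_{t\le k}|\Delta(t)|_2\Big).$$
For small $\eta$, this yields $\sup_k|\Delta(k)|_2\le c\eta$. The residue bound follows from (18) and $z_{ij}=z_i+C_i\mu_{ij}$. Finally, $\sum_{k\ge1}\mathbb E\|\tilde e(k)\|^2/k^2<\infty$, so $\tilde e(k)/k\to0$ almost surely. ∎
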